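# Exact Equilibrium Conditions for Cyber-Insured Blockchain Markets with Multiple Providers and Insurers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyber-insurance allows a provider of proof-of-work blockchain services to transfer the risk of double spending. Feng et al. modeled a market with one provider and one insurer as a Stackelberg game. Their existence and uniqueness theorems require two lower bounds on the attacker's resource $a$ and a spectral bound on the users' externalities. We remove these three conditions. For nonnegative externalities of any strength, with the users playing their greatest equilibrium, that market has at most one equilibrium. It has one exactly when $a$ exceeds an explicit threshold, which is zero for the parameters of Feng et al.

This follows from a theorem for any number of providers and insurers on a shared chain, with separate user groups and fixed coverage shares. The premium may depend on the security level, provided that it is smooth, bounded, convex in hash power and submodular in security and the premium coefficient. If insurers may randomize over a closed interval of coefficients, an equilibrium exists for every $a>0$, and its security level, prices and demands are unique. The theorem covers the proportional hazard premium of the actual double-spending claim when the honest share of hash power must exceed $1/2$ by $\sqrt{\gamma^{\rm u}/(2m)}$. Here $m$ is the expected number of blocks and $\gamma^{\rm u}$ is the largest coefficient. The order $m^{-1/2}$ of this margin cannot be improved.

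## 1 Introduction

The safety of a proof-of-work (PoW) blockchain depends on how much hash power is in honest hands. A business built on such a chain can buy hash power to make double spending less likely, and it can insure the remaining risk. These decisions interact, since security affects both what users will pay and what an insurer can charge.

Feng, Wang, Xiong, Niyato, Wang and Wang [1] studied this interaction as a game in which a provider and an insurer lead and $n$ socially connected users follow. Let $W=\alpha G$ be the externality matrix and $\beta$ the exponent of the insurer's reputation penalty. Assuming $\|W\|_2<1$, Theorems 3 and 4 of [1] give

$$
a>\tfrac18\mathbf 1^\top(I-W)^{-1}\mathbf 1
\qquad\text{and}\qquad
a>\frac{9(\beta+1)^2(\gamma^{\rm u})^{\beta+1}}{128\beta}
\tag{1}
$$

as the conditions for existence and for uniqueness of the Stackelberg equilibrium (SE).

Three questions remain. First, (1) covers only strong attackers. In the experiments of [1] it requires $a>1742.4$, while the default value is $a=100$. Second, the premium in [1] is integrated over all security levels, so at a given coefficient a provider earns no discount by investing. Third, markets with several providers and insurers are left open there as probably intractable.

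Our contributions are the following.

1. We solve the market with any number of providers and insurers, separate user groups and fixed coverage shares. Under a regularity assumption on the premium, an SE exists for every $a>0$, possibly with randomizing insurers. Its security level is unique and is obtained by inverting an explicit decreasing function (Theorem 1).
2. For the premium and coefficient domain of [1], we replace (1) by a necessary and sufficient condition for existence. With one provider, uniqueness needs no further condition (Theorem 2).
3. For the risk-adjusted premium of the actual claim, we prove regularity when the honest majority has a guaranteed margin of $\sqrt{\gamma^{\rm u}/(2m)}$ (Theorem 3). For large $m$, uniqueness can fail when this margin is divided by a constant depending only on $\gamma^{\rm u}$ (Theorem 4).

Section 2 reviews earlier work and Section 3 defines the game. Section 4 contains the equilibrium results, and Section 5 applies them to the parameters of [1]. Section 6 concludes. The leader-level proofs are in the appendices.

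## 2 Related Works

The market of [1] combines the attack probability of Grunspan and Pérez-Marco [2], Wang's proportional hazard (PH) premium [3] and the demand model of Bloch and Quérou [4]. Later, Xu et al. [5] proved existence of equilibria in a different blockchain insurance game, in which the premium and the number of confirmations are chosen. Outside blockchains, games of prevention and insurance under risk measures are studied in [6], [7]. We know of no later work that weakens (1) or solves a many-to-many version of that market.

Network pricing is commonly analyzed under spectral or contraction conditions [4], [8]. This includes recent work on convex price regulation [9] and on nonlinear utilities [10]. Extremal user equilibria are used in [11], and Belhaj et al. [12] prove uniqueness in bounded network games with concave best responses. At a fixed security level, our pricing step uses the square-root substitution underlying the results of Zhang [13] and Kim and Kojima [14]; see also [15]. We claim no novelty for that step. Its role here is to control how revenue varies with security.

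Competition for mining rewards is a Tullock contest, whose equilibrium with linear costs is described by Arnosti and Weinberg [16]. Since hash power also produces a public good, our providers resemble the participants in Morgan's lotteries [17]. We use the share functions of contest theory [18], [19] and Topkis's monotonicity argument [20]. These works do not include strategic insurers who react to the aggregate and thereby change the return on investment. Nor do they give the properties of the double-spending probability needed for Theorems 3 and 4.

## 3 System Description and Game Formulation

### 3.1 Preliminaries

#### 3.1.1 Successful Attack Probability

Let $m=T/T_0>0$ be the expected number of blocks in the period considered. The *security level* $h$ is the honest share of hash power, denoted $\bar h$ in [1]. As in [1], [2], an attack succeeds with probability

$$
P(h)=I_{4h(1-h)}\left(mh,\tfrac12\right),\qquad \tfrac12\le h<1,
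$$

where $I$ is the regularized incomplete Beta function. The total mining reward is $R=mN_{\rm T}r>0$. A successful attack causes a claim of $Qh$, where $Q=mN_{\rm T}q>0$. Here $N_{\rm T}$ is the block size, and $r$ and $q$ are the reward and compensation rates.

#### 3.1.2 Premium Determination

A *tariff* $\Lambda(h,\gamma)$ is the premium for the whole risk at coefficient $\gamma\in[1,\gamma^{\rm u}]$, where $\gamma^{\rm u}>1$. The tariff of [1] does not depend on $h$:

$$
\Lambda^0(\gamma)=Q\int_{1/2}^1S(t)^{1/\gamma}\,dt,\qquad S(t)=1-\int_{1/2}^tP(\theta)\,d\theta .
$$

Applying the PH principle [3] to the claim at the security level actually chosen gives instead

$$
\Lambda^1(h,\gamma)=\int_0^\infty\Pr[\text{claim}>t]^{1/\gamma}\,dt=QhP(h)^{1/\gamma}.
$$

### 3.2 System Model

#### 3.2.1 The Users' Demand

There are $K$ providers on one chain. Provider $k$ serves its own group of $n_k$ users, with an entrywise nonnegative externality matrix $W_k$ and a price cap $p_k^{\rm u}>0$. There are no externalities between groups, and we drop $k$ when discussing one group.

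User $i$ has an independent uniform value $\theta_i\in[0,1]$ and buys if $h+\theta_i-p_i+(Wx)_i>0$. The equilibrium purchase probabilities $x$ therefore solve the demand system of [1]:

$$
x_i=\mathcal T_i(x):=\min\{1,\max\{0,\,1+h-p_i+(Wx)_i\}\}.
\tag{2}
$$

The map $\mathcal T$ is monotone on $[0,1]^n$. By Tarski's theorem it has a greatest fixed point $x(p,h)$, and this dominates every $x$ with $x\le\mathcal T(x)$. We take $x(p,h)$ as the demand.

#### 3.2.2 Profits of the Providers and the Insurers

Provider $k$ chooses prices $p_k\in(0,p_k^{\rm u}]^{n_k}$ and hash power $e_k\ge\mu_ka$, at unit cost $c_k>0$. The constants $\mu_k\ge0$ describe minimum commitments and satisfy $\mu:=\sum_k\mu_k\ge1$. Put

$$
Z=a+\sum_ke_k,\qquad h=1-\frac aZ,\qquad h_0=\frac{\mu}{1+\mu}.
$$

Thus $h\in[h_0,1)$, and the *security floor* $h_0$ is at least $1/2$.

There are $J$ insurers. Insurer $j$ covers a fixed fraction $w_{kj}\ge0$ of the total claim on behalf of provider $k$, with $w_j:=\sum_kw_{kj}>0$. It chooses a coefficient $\gamma_j$. The profits are

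$$
\Pi_k^{\rm P}=p_k^\top x_k(p_k,h)-c_ke_k+R\frac{e_k}{Z}-\sum_jw_{kj}\Lambda(h,\gamma_j),
$$

$$
\Pi_j^{\rm I}=w_j\left[\Lambda(h,\gamma_j)-QhP(h)\right]-\left(h-\tfrac12\right)^3\sigma_j(\gamma_j),
$$

where $\sigma_j(\gamma)=(\gamma-1)\gamma^{\beta_j}$ and $\beta_j>1$.

### 3.3 Stackelberg Game Formulation

Providers and insurers move simultaneously, and the users follow. An SE is a Nash equilibrium of the leaders' game with demand $x_k(p_k,h)$. Providers use pure strategies. Insurers may randomize, and the SE is *pure* if none does. Coefficients lie in $[1,\gamma^{\rm u}]$ unless stated otherwise.

The *basic market* has $K=J=1$, $c_1=\mu_1=w_{11}=1$ and $\Lambda=\Lambda^0$. With $\gamma$ restricted to $(1,\gamma^{\rm u}]$, it is the market of [1].

## 4 Game Equilibrium Analysis

We proceed backward. Each user group is summarized by a revenue function, and the leaders' game is then reduced to one scalar condition.

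### 4.1 Equilibrium Analysis for the User-Level Subgame

Selecting the greatest solution of (2) is no restriction in the setting of [1]. If $\|W\|_2<1$, then $\mathcal T$ is a contraction. If $p^{\rm u}<3/2$ and $h\ge1/2$, the solution is unique for every $W\ge0$ by a standard concavity argument (cf. [12]). Indeed, every solution $x$ is then positive. Let $\hat x$ be the greatest solution and suppose that $t=\min_l x_l/\hat x_l<1$ is attained at $i$. Then

$$
x_i\ge\min\{1,\,1+h-p_i+t(W\hat x)_i\}>t\hat x_i,
$$

a contradiction.

**Lemma 1.** *For $h\in(0,1)$, the revenue $p^\top x(p,h)$ has a unique maximizer $p^*(h)$ in $(0,p^{\rm u}]^n$. Its maximum is $V(h)=U((1+h)^2)$, where $U$ is concave and nondecreasing. The one-sided derivatives satisfy*

$$
0\le V'_+(h)\le V'_-(h)\le\frac{2np^{\rm u}}{1+h},
\tag{3}
$$

*and they coincide if no entry of $p^*(h)$ equals $p^{\rm u}$.*

*Proof.* Put $s=1+h$. For $x\in[0,1]^n$ define

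$$
\pi_i(x)=\min\{p^{\rm u},\,s-x_i+(Wx)_i\}>0,\qquad F(x,s)=\sum_ix_i\pi_i(x).
$$

If $x$ solves (2) and $x_i>0$, then $p_i\le\pi_i(x)$. Hence $p^\top x\le F(x,s)$. Conversely, at the prices $\pi(x)$ we have $x\le\mathcal T(x)$, so the demand dominates $x$ and the revenue is at least $F(x,s)$. Therefore $V(h)=\max_xF(x,s)$.

In the variables $X_i=x_i^2$ and $\tau=s^2$, the $i$th summand of $F$ is

$$
\min\Big\{p^{\rm u}\sqrt{X_i},\ \sqrt{\tau X_i}-X_i+\sum_lW_{il}\sqrt{X_iX_l}\Big\}.
$$

It is jointly concave on $[0,1]^n\times[0,\infty)$ and nondecreasing in $\tau$. Maximizing the sum over $X$ gives a concave, nondecreasing, nonnegative function $U$ on $[0,\infty)$. In particular $U'_-(\tau)\le U(\tau)/\tau$, which yields (3).

Fix $\tau$. Between two points that differ in $X_i$, both entries of the minimum are strictly concave. So $F(\cdot,s)$ has a unique maximizer $x^*$. It is positive, because raising a zero coordinate makes its summand positive and lowers no other summand. Any optimal $p$ must thus induce $x^*$, with $p\le\pi(x^*)$ and $p^\top x^*=\pi(x^*)^\top x^*$. Hence $p=\pi(x^*)$.

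If no price is at the cap, then $h'\mapsto F(x^*,1+h')$ is affine near $h$ and touches $V$ from below at $h$. This gives $V'_-(h)\le V'_+(h)$. ∎

The derivative of $(1+h)^2$ with respect to $Z$ is $2(1+h)(1-h)^2/a$, which is positive and decreasing. Consequently, *optimal revenue is concave in hash power* for every $a>0$ and every $W\ge0$.

**Remark 1.** The leader-level calculations in [1] use the untruncated demand $M(s\mathbf 1-p)$, where $M=(I-W)^{-1}$. Theorems 1 and 2 below also hold for this demand if $\|W\|_2<1$ and prices range over any compact convex set $\mathcal P\ni0$. The entries of $W$ may then have either sign.

To see this, use the inner product of the positive definite matrix $(M+M^\top)/2$. The revenue is $2s\langle p,d\rangle-\|p\|^2$ for a fixed vector $d$, so its unique maximizer $p^*$ is the projection of $sd$ onto $\mathcal P$. Thus $V'=2\langle p^*,d\rangle$ exists and is bounded, and

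$$
\frac{V'}s=\max_{p\in\mathcal P/s}\left(2\langle p,d\rangle-\|p\|^2\right)+\frac{\|p^*\|^2}{s^2}.
$$

Both terms are nonnegative. The first is nonincreasing because $\mathcal P/s$ shrinks as $s$ grows. The second is nonincreasing by the lemma of Gafni and Bertsekas that $\|\mathrm{proj}_{\mathcal P}(sd)\|/s$ is nonincreasing [21, Lemma 2.2]. So $V$ is again concave and nondecreasing in $s^2$. The two theorems use no other properties of demand.

### 4.2 Equilibrium Analysis for the Leader-Level Subgame

**Assumption 1.** *The tariff is bounded and twice continuously differentiable on $[h_0,1)\times[1,\gamma^{\rm u}]$, and*

- *(T1) $(1-h)^2\Lambda_h(h,\gamma)$ is nondecreasing in $h$;*
- *(T2) $\Lambda_{h\gamma}\le0$.*

Condition (T1) says that the premium is convex in $Z$. Condition (T2) says that a higher coefficient does not reduce the discount for extra security. The tariff $\Lambda^0$ satisfies both trivially.

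Let $\underline\gamma_j(h)$ and $\overline\gamma_j(h)$ be the least and greatest best responses of insurer $j$ to $h$. The scaled marginal benefit of security to provider $k$ lies between

$$
\underline b_k(h)=(1-h)^2\Big[V'_{k,+}(h)-\sum_jw_{kj}\Lambda_h(h,\underline\gamma_j(h))\Big]
$$

and

$$
\overline b_k(h)=(1-h)^2\Big[V'_{k,-}(h)-\sum_jw_{kj}\Lambda_h(h,\overline\gamma_j(h))\Big].
$$

For $b\in\mathbb R^K$, define

$$
Y_k(h,b_k)=\max\Big\{\mu_k(1-h),\ 1+\frac{b_k-c_ka}{R(1-h)}\Big\},
$$

$$
\Phi(h,b)=\max_{\emptyset\ne A\subseteq\{1,\dots,K\}}
\frac{\sum_{k\in A}b_k+R(1-h)\big[|A|-h+(1-h)\sum_{k\notin A}\mu_k\big]}{\sum_{k\in A}c_k}.
\tag{4}
$$

Finally, let $\Psi(h)=\Phi(h,\overline b(h))$. This function does not depend on $a$. By the next theorem, for $h>h_0$ it is the largest attacker against which the market sustains security level $h$.

**Theorem 1.** *Under Assumption 1, $\Psi$ is strictly decreasing and left-continuous, and it tends to $0$ as $h\to1$. For every $a>0$:*

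1. *There is an SE in which each insurer uses at most two coefficients.*
2. *Every SE has the security level*
$$
h^*=\max\big(\{h_0\}\cup\{h\in[h_0,1):\Psi(h)\ge a\}\big).
$$
*All SEs have the same prices, demands and total hash power.*
3. *Suppose also that $\Lambda$ is concave in $\gamma$ and $\Lambda_\gamma>0$. Then all SEs are pure and have the same coefficients. The equilibrium investments are exactly the vectors $e_k=ay_k/(1-h^*)$ with*
$$
Y_k(h^*,\underline b_k(h^*))\le y_k\le Y_k(h^*,\overline b_k(h^*)),\qquad\sum_ky_k=h^*.
\tag{5}
$$
*In particular, the SE is unique if at most one provider charges some user its price cap. This is always the case when $K=1$.*

*Proof.* See Appendix A. ∎

The proviso on caps cannot be dropped. Take two providers with one user each, and let $W_k=0$, $p_k^{\rm u}=3/5$, $c_k=1$, $\mu_k=1/2$, $R=1$, $a=41/125$ and $\Lambda=\Lambda^0$. Then $V_k(h)=\frac35\min\{1,h+\frac25\}$ for $h\ge1/2$. At $h=3/5$ we have $\underline b_k=0$ and $\overline b_k=12/125$, so the intervals in (5) are $[1/5,21/50]$. Every $y_1\in[1/5,2/5]$ therefore gives an SE.

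We now return to the half-open coefficient domain of [1]. Define

$$
\kappa=-Q\int_{1/2}^1S(t)\ln S(t)\,dt>0,\qquad h_{\rm c}=\tfrac12+\big(\kappa\min_jw_j\big)^{1/3}.
$$

**Theorem 2.** *Let $\Lambda=\Lambda^0$ and $h_0=1/2$, and restrict the coefficients to $(1,\gamma^{\rm u}]$. An SE exists if and only if*

$$
a>a_{\rm c}:=\begin{cases}\Psi(h_{\rm c}),&h_{\rm c}<1,\\0,&h_{\rm c}\ge1.\end{cases}
$$

*In that case the SEs are those of Theorem 1(3). In the basic market the SE is unique whenever it exists, and for $h_{\rm c}<1$,*

$$
a_{\rm c}=(1-h_{\rm c})^2\big(V'_-(h_{\rm c})+R\big).
$$

*Proof.* See Appendix B. ∎

The conditions (1) are stated in [1] as necessary and sufficient, and Theorem 2 corrects this. Neither bound in (1) involves $q$ or $r$. For large $q$ we have $a_{\rm c}=0$, so neither bound is necessary. For small $q$ and large $r$, the threshold $a_{\rm c}\ge R(1-h_{\rm c})^2$ exceeds both, so they do not guarantee existence. The only obstruction is the excluded endpoint $\gamma=1$. Once it is admitted, the basic market has exactly one SE for every $a>0$.

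Under $\Lambda^1$, investments and coefficients influence each other, and the shape of $P$ matters.

**Theorem 3.** *If $h_0\ge\frac12+\sqrt{\gamma^{\rm u}/(2m)}$, then $\Lambda^1$ satisfies Assumption 1. Hence parts 1 and 2 of Theorem 1 hold for it, whatever the remaining parameters.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *For every $\gamma^{\rm u}>1$ there is an $m_0$ with the following property. Let $m\ge m_0$ and*

$$
\frac12\le h_0\le\frac12+\frac{\gamma^{\rm u}-1}{2\sqrt{(\gamma^{\rm u}+1)m}}.
$$

*Take $K=J=1$, $c_1=w_{11}=1$ and $\Lambda=\Lambda^1$, with any user group, $R$ and $\beta_1$. For every sufficiently large $Q$, there is an $a>0$ at which two pure SEs have different security levels.*

*Proof.* See Appendix D. ∎

Thus, for fixed $\gamma^{\rm u}$, the margin that guarantees a unique security level in every market has order exactly $m^{-1/2}$. The two margins differ by the factor $\sqrt{2\gamma^{\rm u}(\gamma^{\rm u}+1)}/(\gamma^{\rm u}-1)$, which tends to $\sqrt2$ as $\gamma^{\rm u}$ grows.

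### 4.3 Equilibrium Searching for the Leader-Level Subgame

The subsets in (4) need not be enumerated.

> **Algorithm 1: Bisection on the security level**
> 1. Start with the interval $[h_0,1]$.
> 2. At its midpoint $h$, evaluate $\overline b_k(h)$ for each provider.
> 3. Keep the upper half if $\sum_kY_k(h,\overline b_k(h))\ge h$, and the lower half otherwise. Return to step 2.

**Theorem 5.** *Under Assumption 1 and with exact evaluations, Algorithm 1 locates $h^*$ within $\varepsilon\in(0,1)$ in $\lceil\log_2(1/\varepsilon)\rceil$ rounds. In the basic market with $\gamma\in[1,\gamma^{\rm u}]$, the simultaneous best-response iteration of [1] reaches the SE in two rounds, for every $a>0$.*

*Proof.* By identity (9) in Appendix A, the test in step 3 is equivalent to $\Psi(h)\ge a$, and hence to $h^*\ge h$. In the basic market, the provider's best response does not depend on $\gamma$. It is unique by Lemma 1 and the strict concavity of $Re_1/Z$. The provider therefore plays its equilibrium strategy from round one, and the insurer from round two. ∎

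## 5 Performance Evaluation

We evaluate the results analytically at the parameters of [1], namely $m=10$, $R=Q=10^4$, $\beta=10$, $\gamma^{\rm u}=2$ and $p^{\rm u}=1$.

**Existence and uniqueness.** For $h\in[0.5,0.55]$, the Beta integral gives

$$
1-P(h)\le\frac{2(2h-1)}{B(mh,\frac12)}\le\frac{0.2}{B(6,\frac12)}<0.3 .
$$

Thus $1-S(t)\ge0.035$ for $t\ge0.55$. Since $-S\ln S\ge(1-S)/2$, we obtain $\kappa>78$, so $a_{\rm c}=0$. The market of [1] has exactly one SE for every $a>0$ and every nonnegative network. This includes the values $a=50,100,150$ simulated there, all of which violate (1).

**The impact of social externality.** Let $n=a=100$. By (3), $\Psi(h)/(1-h)^2$ lies between $10^4$ and $10134$. Hence $0.9\le h^*<0.901$, however strong the externalities are.

**The impact of a second provider.** With $K=2$, $c_k=1$ and $\mu_k=1/2$, the set $A=\{1,2\}$ in (4) gives $\Psi(0.98)\ge102$. At $a=100$, competition for the mining reward therefore raises the security level to at least $0.98$.

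**The impact of the tariff.** Under $\Lambda^1$, any floor $h_0\ge0.817$ guarantees a unique security level for all numbers of providers and insurers.

## 6 Conclusion

We have found the exact existence condition for the market of [1] and shown that its equilibrium is unique whenever it exists. Under Assumption 1, the security level, prices and demands remain unique with many providers, many insurers and premiums that respond to investment. For the PH premium of the actual claim, the majority margin required for this has order $m^{-1/2}$. We have not determined the optimal constant, nor whether insurers ever need to randomize under that premium. Competition among providers for the same users, and among insurers for coverage shares, also remains open.

## Appendix A: Proof of Theorem 1

**Step 1: The insurers.** By continuity, the set of best responses of insurer $j$ to $h$ is nonempty and compact, and it has a closed graph.

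Let $h<h'$, with best responses $\gamma$ and $\gamma'$. Suppose that $\gamma'>\gamma$. The gain from replacing $\gamma$ by $\gamma'$ is strictly decreasing in the security level, by (T2) and because $(h-\frac12)^3$ and $\sigma_j$ are strictly increasing. But this gain is at most $0$ at $h$ and at least $0$ at $h'$, a contradiction. Hence $\overline\gamma_j(h')\le\underline\gamma_j(h)$. With the closed graph, this shows that $\overline\gamma_j$ is nonincreasing and left-continuous, with right limit $\underline\gamma_j(h)$ at $h$.

**Step 2: The function $\Psi$.** Since $dh/dZ=(1-h)^2/a$, the quantities $(1-h)^2V'_{k,\pm}$ are $a$ times the one-sided derivatives of a concave function of $Z$. So $(1-h)^2V'_{k,-}$ is nonincreasing and left-continuous, with right limit $(1-h)^2V'_{k,+}$.

By (T1) and (T2), $-(1-h)^2\Lambda_h(h,\gamma)$ is nonincreasing in $h$ and nondecreasing in $\gamma$. Step 1 now shows that $\overline b_k$ is nonincreasing and left-continuous, with right limit $\underline b_k$.

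For fixed $\gamma$, the monotone function $(1-h)^2\Lambda_h$ must tend to $0$ as $h\to1$, since otherwise $\Lambda$ would be unbounded. By (T2) it lies between its values at $\gamma=1$ and $\gamma=\gamma^{\rm u}$, so the convergence is uniform in $\gamma$. As $V'_{k,-}$ is bounded, $\overline b_k\to0$.

For $|A|\ge1$, the term $(1-h)(|A|-h)$ in (4) is strictly decreasing. Therefore $\Psi$ is strictly decreasing and left-continuous, it tends to $0$, and

$$
\Psi(h+)=\Phi(h,\underline b(h)).
\tag{6}
$$

**Step 3: The providers.** Fix the strategies of all leaders except provider $k$. By Lemma 1, $(p_k,e_k)$ is a best response exactly when $p_k=p_k^*(h)$ and $e_k$ maximizes

$$
V_k(h)-\sum_jw_{kj}\mathbb E\Lambda(h,\gamma_j)+R\frac{e_k}Z-c_ke_k
$$

over $e_k\ge\mu_ka$. Each term is concave in $e_k$. Put $y_k=e_k/Z$. After multiplication by $a$, the supergradients are the numbers $b_k+R(1-h)(1-y_k)-c_ka$, where

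$$
b_k\in(1-h)^2\Big(\big[V'_{k,+}(h),V'_{k,-}(h)\big]-\sum_jw_{kj}\mathbb E\Lambda_h(h,\gamma_j)\Big).
\tag{7}
$$

The constraint reads $y_k\ge\mu_k(1-h)$. Optimality means that some supergradient is nonpositive, and is zero if the constraint is slack. Equivalently, $y_k=Y_k(h,b_k)$ for some $b_k$ in (7).

It follows that a level $h\in[h_0,1)$ occurs in an SE if and only if there are insurer strategies supported on best responses to $h$, and numbers $b_k$ in (7), such that

$$
\sum_kY_k(h,b_k)=h.
\tag{8}
$$

For sufficiency, take $e_k=aY_k(h,b_k)/(1-h)$. These investments are feasible and give $Z=a/(1-h)$.

**Step 4: Aggregation.** Expanding the sum of maxima, with $A$ the set of providers for which the second entry of $Y_k$ is chosen, gives

$$
R(1-h)\Big(\sum_kY_k-h\Big)=\max_{A\subseteq\{1,\dots,K\}}\Big\{\sum_{k\in A}(b_k-c_ka)+R(1-h)\Big[|A|-h+(1-h)\sum_{k\notin A}\mu_k\Big]\Big\}.
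\tag{9}
$$

The term for $A=\emptyset$ is zero at $h=h_0$ and negative for $h>h_0$. The maximum over nonempty sets has the sign of $\Phi(h,b)-a$. So (8) is equivalent to $\Phi(h,b)=a$ when $h>h_0$, and to $\Phi(h_0,b)\le a$ when $h=h_0$.

**Step 5: Uniqueness of the level.** In any SE, (T2) and (7) give $\underline b(h)\le b\le\overline b(h)$. Since $\Phi$ is nondecreasing in $b$, Step 4 and (6) imply

$$
\Psi(h+)\le a,\qquad\text{and}\qquad h=h_0\ \text{ or }\ a\le\Psi(h).
\tag{10}
$$

By Step 2, the maximum defining $h^*$ is attained and $h^*$ satisfies (10). Conversely, if $h$ satisfies (10), then $\Psi(h')<a$ for all $h'>h$, so $h=h^*$. Lemma 1 then determines the prices and demands, and $Z=a/(1-h^*)$. This proves part 2.

**Step 6: Existence.** At $h=h^*$, let each insurer play $\overline\gamma_j$ with probability $t$ and $\underline\gamma_j$ otherwise. Then $b(t)=t\overline b+(1-t)\underline b$ satisfies (7). If $h^*=h_0$, take $t=0$. Otherwise, (6), (10) and the intermediate value theorem give a $t$ with $\Phi(h^*,b(t))=a$. In both cases (8) holds, which proves part 1.

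**Step 7: Concave tariffs.** Under the hypothesis of part 3, each insurer's profit is strictly concave in $\gamma$ for $h>1/2$, because $\sigma_j''>0$. For $h=1/2$ it is strictly increasing. The best response is therefore unique, and the interval in (7) is $[\underline b_k,\overline b_k]$.

As $Y_k$ is continuous and nondecreasing in $b_k$, Step 3 gives (5). By Lemma 1, the interval for $y_k$ is a single point unless provider $k$ charges its cap. If at most one provider does so, the equation $\sum_ky_k=h^*$ determines the remaining share. ∎

## Appendix B: Proof of Theorem 2

We have $1/2\le S\le1$, with $S(t)<1$ for $t>1/2$. Hence $\Lambda^0_\gamma>0$ and, as observed in [1],

$$
\partial_\gamma^2S^{1/\gamma}=\gamma^{-4}S^{1/\gamma}\ln S\,(\ln S+2\gamma)\le0 .
$$

So Theorem 1(3) applies on the closed interval.

An insurer's profit has the same supremum on $(1,\gamma^{\rm u}]$ as on $[1,\gamma^{\rm u}]$. The SEs of the restricted game are therefore exactly the SEs of the closed game in which every $\gamma_j>1$.

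By concavity, the unique best response of insurer $j$ exceeds $1$ if and only if the derivative of its profit at $1$ is positive. That derivative is $w_j\kappa-(h^*-\frac12)^3$. Thus an SE exists if and only if $h^*<h_{\rm c}$.

If $h_{\rm c}\ge1$, this always holds. Otherwise $h_0<h_{\rm c}<1$, and $h^*<h_{\rm c}$ is equivalent to $\Psi(h_{\rm c})<a$. In the basic market, (4) reduces to $\Psi(h)=(1-h)^2(V'_-(h)+R)$, and uniqueness holds because $K=1$. ∎

## Appendix C: Proof of Theorem 3

For $h>1/2$, put

$$
u=2h-1,\quad \nu=h(1-h),\quad z=mh,\quad \ell=-\ln(1-u^2),\quad L=-\ln P(h).
$$

Primes denote total derivatives in $h$. Then $\ell'=\frac1{1-h}-\frac1h=u/\nu$ and $\ell''=\ell'^2+2/\nu$.

**Step 1: Estimates for the attack probability.** Let $\Theta$ have density proportional to $e^{-z\theta}(1-e^{-\theta})^{-1/2}$ on $(0,\infty)$. Substituting $e^{-\theta}$ in the Beta integral gives $P=\Pr[\Theta>\ell]$. Hence

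$$
L=z\ell-g(z,\ell)+g(z,0),\qquad g(z,\ell)=\ln\int_0^\infty e^{-z\theta}\big(1-e^{-\ell-\theta}\big)^{-1/2}d\theta .
$$

Regard $L$ as a function of $(z,\ell)$. Since $g$ decreases in $\ell$,

$$
L\ge z\ell\ge zu^2,\qquad\lambda:=\partial_\ell L=z-g_\ell\ge z.
\tag{11}
$$

Also $\partial_zL=\mathbb E[\Theta\mid\Theta>\ell]-\mathbb E\Theta\ge0$, so

$$
L'\ge\lambda\ell'.
\tag{12}
$$

The function $-\ln(1-e^{-y})=\sum_{i\ge1}e^{-iy}/i$ is convex. The integrand defining $g$ is thus log-convex in $(z,\ell)$, and $g$ is jointly convex by Hölder's inequality.

Moreover, $g(z,0)=\ln B(z,\frac12)$. With $\psi_1$ the trigamma function,

$$
g_{zz}(z,0)=\psi_1(z)-\psi_1(z+\tfrac12)\le\psi_1(z)-\psi_1(z+1)=z^{-2}.
$$

Differentiating $L$ twice in $h$ and discarding the nonpositive contribution of the Hessian of $-g(z,\ell)$ gives

$$
L''\le\lambda\ell''+2m\ell'+h^{-2}.
\tag{13}
$$

These estimates do not use the floor. From now on let $h\ge h_0$ and $1\le\gamma\le\gamma^{\rm u}$. The hypothesis gives $mu^2\ge2\gamma$, and hence

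$$
\lambda u^2\ge zu^2\ge(1+u)\gamma.
\tag{14}
$$

**Step 2: Condition (T1).** Differentiating $\Lambda^1=Qhe^{-L/\gamma}$ gives

$$
\big((1-h)^2\Lambda^1_h\big)'=\frac{(1-h)^2\Lambda^1}{\gamma}\,\Delta,\qquad
\Delta=\frac{L'^2}\gamma+2L'\ell'-L''-\frac{2\gamma}\nu .
$$

By (12) and (13),

$$
\frac{\nu^2}\lambda\Delta\ge\frac{\lambda u^2}\gamma+u^2-2\nu-\frac{2mu\nu}\lambda-\frac{(1-h)^2}\lambda-\frac{2\gamma\nu}\lambda .
$$

By (14), the first term is at least $1+u$, and $1/\lambda\le\gamma/\lambda\le u^2$. Also $\nu\le1/4$ and $2m\nu=2z(1-h)\le\lambda$. The four subtracted terms are therefore at most $1/2$, $u$, $u^2/4$ and $u^2/2$. It follows that $\nu^2\Delta/\lambda\ge1/2$, which proves (T1).

**Step 3: Condition (T2).** We have $\Lambda^1_\gamma=QhLe^{-L/\gamma}/\gamma^2>0$ and

$$
h\,\partial_h\ln\Lambda^1_\gamma=1-\frac{hL'}\gamma\Big(1-\frac\gamma L\Big).
$$

By (11), (12) and (14),

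$$
1-\frac\gamma L\ge\frac u{1+u},\qquad\frac{hL'}\gamma\ge\frac{zu}{\gamma(1-h)}\ge\frac{1+u}{u(1-h)}.
$$

The product is at least $1/(1-h)>1$, so $\Lambda^1_{h\gamma}<0$. Finally, $\Lambda^1$ is smooth for $1/2<h<1$ and bounded by $Q$. ∎

## Appendix D: Proof of Theorem 4

Write $\gamma=\gamma^{\rm u}$ and $\zeta=e_1/a=h/(1-h)\in[\mu,\infty)$. Let $f(\zeta)=hP(h)^{1/\gamma}$. We keep the notation of Appendix C.

**Step 1: For large $m$, $f$ is not convex.** Fix $x>0$ and put $h=\frac12+x/(2\sqrt m)$. As $m\to\infty$,

$$
z\ell\to x^2/2,\qquad\sqrt m\,(\zeta-1)/2\to x.
$$

The density of $z\Theta$ is proportional to $e^{-t}[z(1-e^{-t/z})]^{-1/2}$. This expression converges to $e^{-t}t^{-1/2}$, and for $z\ge1$ it is at most $e^{-t}(1+1/t)^{1/2}$. By dominated convergence, $P(h)\to2\overline N(x)$, where $\overline N$ is the standard normal tail.

Let $\eta=-\overline N'/\overline N$. Since $\eta'=\eta(\eta-x)$,

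$$
\big(\overline N^{1/\gamma}\big)''=\frac{\eta\,\overline N^{1/\gamma}}\gamma\Big[x-\Big(1-\frac1\gamma\Big)\eta\Big].
$$

Sampford's inequality [22] states that $\eta(x)>(3x+\sqrt{x^2+8})/4$ for $x\ge0$. At $x_0=(\gamma-1)/\sqrt{\gamma+1}$, its right side equals $\gamma/\sqrt{\gamma+1}$. The bracket is therefore negative at $x_0$. So $\overline N^{1/\gamma}$ is strictly concave on $[x_0,x_0+2\varepsilon]$ for some $\varepsilon>0$ depending only on $\gamma$.

Let $\zeta_1<\zeta_2<\zeta_3$ correspond to $x_0$, $x_0+\varepsilon$ and $x_0+2\varepsilon$. By the limits above, for $m\ge m_0(\gamma)$ the value $f(\zeta_2)$ lies strictly above the chord of $f$ between $\zeta_1$ and $\zeta_3$. The hypothesis on $h_0$ says that $\mu\le\zeta_1$.

**Step 2: Two best responses to $\gamma^{\rm u}$.** With optimal prices, the provider earns $\Omega(\zeta)-a\zeta$, where

$$
\Omega(\zeta)=V(h)+Rh-Qf(\zeta).
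$$

The function $V(h)+Rh$ is continuous and nondecreasing, with values in $[0,C]$ for $C=np^{\rm u}+R$. Take $Q\ge C$ so large that $\Omega(\zeta_2)$ lies strictly below the chord of $\Omega$ between $\zeta_1$ and $\zeta_3$. Then $\zeta_2$ is not a maximizer for any $a$.

Let $\delta=\frac12\min_{[\mu,\zeta_2]}f>0$. By (11), $f\to0$ at infinity, so there is a $\zeta_4>\zeta_2$ with $f(\zeta_4)\le\delta$. Neither $\delta$ nor $\zeta_4$ depends on $Q$, and $\Omega(\zeta_4)-\Omega(\zeta)\ge Q\delta$ on $[\mu,\zeta_2]$. For $a>0$ define

$$
D(a)=\max_{\zeta\ge\zeta_2}\big(\Omega(\zeta)-a\zeta\big)-\max_{\mu\le\zeta\le\zeta_2}\big(\Omega(\zeta)-a\zeta\big).
$$

Both maxima are attained and convex in $a$, so $D$ is continuous. It is positive for $a\le Q\delta/\zeta_4$. It is negative for large $a$, because $\Omega$ is bounded and $\mu<\zeta_2$.

Hence $D(a)=0$ for some $a>Q\delta/\zeta_4$. At this $a$, the provider has global maximizers $\zeta'<\zeta_2<\zeta''$. Furthermore,

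$$
a(\zeta''-\mu)\le\Omega(\zeta'')-\Omega(\mu)\le2Q,
$$

so both maximizers lie in $[\mu,\mu+2\zeta_4/\delta]$. This interval does not depend on $Q$.

**Step 3: The insurer answers both with $\gamma^{\rm u}$.** On that interval, $P(h)\ge P_0>0$ with $P_0$ independent of $Q$. By (11), $hL\ge mu^2/4$, which also holds at $h=1/2$. For every coefficient $\tilde\gamma\in[1,\gamma^{\rm u}]$,

$$
\frac{\partial\Pi^{\rm I}_1}{\partial\tilde\gamma}
=\frac{QhLP^{1/\tilde\gamma}}{\tilde\gamma^2}-\frac{u^3}8\sigma_1'(\tilde\gamma)
\ge u^2\Big[\frac{QmP_0}{4(\gamma^{\rm u})^2}-\frac{\sigma_1'(\gamma^{\rm u})}8\Big].
$$

For large $Q$ this is nonnegative, so $\gamma^{\rm u}$ is a best response at both $\zeta'$ and $\zeta''$. Together with the optimal prices, these give two pure SEs with different security levels. ∎
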